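# The Price of an Unknown Metric in Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Lipschitz contextual bandit with contexts in $[0,1]^d$ and many arms, whose hidden features are spread evenly over $[0,1]^q$. We determine the minimax regret, up to logarithmic factors, for every sequence of zooming numbers. We then compare it with the guarantee of contextual zooming, which is given the features. For $d=q=1$, the case studied by Wanigasekara and Yu, hiding the features costs a factor $\tilde\Theta(T^{1/18})$, and a clipped version of their own example is a hard instance. For $d>q$, learning similarities between arms improves the rate. It makes the price polylogarithmic exactly when $(d+1)(d-q)\ge q^2$.

## 1 Introduction

A contextual bandit algorithm observes a context, chooses an arm, and receives a noisy reward. When the arms are numerous, a metric on them allows one observation to inform many decisions. Slivkins' contextual zooming algorithm [16] uses such a metric to obtain a regret bound that depends only on the *zooming numbers* of the instance, which are the covering numbers of its nearly optimal context-arm pairs.

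Wanigasekara and Yu [18] asked whether this structure can be exploited when the metric is hidden. Their algorithm estimates distances between arms from data. For one-dimensional contexts and evenly spaced latent features, their bound grows with the number of arms $K$, and they give no lower bound. Worst-case rates cannot settle their question in this model, since a random subset of the arms already attains the worst-case rate for a known metric. We therefore ask: *how much of the instance-dependent guarantee of contextual zooming survives when the arm metric is hidden?*

**Contributions.** We prove upper and lower bounds that match up to logarithmic factors, for every sequence of zooming numbers and all sufficiently large $K$. They show that the best achievable ratio between regret and the zooming guarantee is $\tilde\Theta(T^\gamma)$, where

$$
\gamma=\frac{\big[\,q^2-(d+1)(d-q)_+\big]_+}{(q+1)(d+2)(d+q+1)}. \tag{1}
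$$

There are three regimes.

- If $d\le q$, the price is polynomial, and the minimax rate is attained without learning any similarities. This includes the setting of [18], where $\gamma=1/18$.
- If $d>q$ and $(d+1)(d-q)<q^2$, learning similarities lowers the exponent of the price, but it remains positive.
- If $(d+1)(d-q)\ge q^2$, one algorithm matches the zooming guarantee on every instance, up to logarithms. For $q=1$ this means $d\ge2$. As $q$ grows, the critical ratio $d/q$ tends to the golden ratio.

The polynomial price must be paid even when the reward function is known and only the arm labels are hidden. We also show that the improvement for $d>q$ cannot come from any bound that only counts nearly optimal arms at each context, as the bound of [18] does.

**Related Work.** Zooming is due to Kleinberg, Slivkins and Upfal [8], and was extended to contexts in [16]. Recent work gives finer instance-dependent bounds [14] and studies similarity under adversarial losses [5], in both cases with the geometry given. Perchet and Rigollet [13] treat finitely many unrelated Lipschitz arms by elimination on cells. Hidden structure has been studied through clusters of linear models [7] and groups of identical contexts [9, 11]. We know of no earlier comparison of hidden and known arm metrics in terms of zooming numbers.

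Several of our ingredients are classical. Subsampling comes from infinite-armed bandits [4, 17], layered elimination from Auer [2], and exploring with probability inverse to the gap from Abe and Long [1]. We sample only where candidate models disagree, as in KWIK learning [10], and reject candidates with Page's CUSUM statistic [12]. Our lower bound exchanges the labels of two arms, as in [6, 15]. The part of it that persists with known features is the standard argument of [3, 16].

## 2 Problem Statement

Fix $d,q\ge1$ and a horizon $T\ge3$. All norms are maximum norms. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and $q$.

There are $K=k^q$ arms. An *instance* consists of a bijection $a\mapsto\theta_a$ from $[K]$ to $\{1/k,\dots,1\}^q$ and a function $g:[0,1]^{d+q}\to[0,1]$ with

$$|g(x,\theta)-g(x',\theta')|\le\|x-x'\|+\|\theta-\theta'\|.$$

Write $f_a(x)=g(x,\theta_a)$, $f^*=\max_af_a$ and $\operatorname{gap}(x,a)=f^*(x)-f_a(x)$.

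In trial $t$ the algorithm sees an independent uniform context $x_t\in(0,1]^d$. It chooses $a_t$ and receives $\pi_t=f_{a_t}(x_t)+\eta_t$, where the $\eta_t$ are independent $N(0,1)$ variables. Its regret is $R(T)=\sum_t\operatorname{gap}(x_t,a_t)$. It knows $d,q,K,T$, but neither $g$ nor the features. For $d=q=1$ this is the latent metric model of [18, Section 5], with unit noise and Lipschitz constant.

Let $r_i=2^{-i}$. Dyadic cubes are products of intervals that are open on the left, and a *cell* is a dyadic cube of contexts. The zooming number $N_i$ is the number of dyadic cubes of side $r_i$ in $(0,1]^{d+q}$ that contain a point $(x,\theta_a)$ with $\operatorname{gap}(x,a)\le r_i$. These numbers satisfy

$$N_0=1,\qquad N_i\ge2^{di},\qquad N_{i+1}\le2^{d+q}N_i.$$

We call any sequence with these properties a *profile*. Our benchmark is

$$Z(N)=\min_{I\ge0}\Big\{T2^{-I}+\sum_{i\le I}2^iN_i\Big\}.$$

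Given the features, contextual zooming has regret $O(Z(N)\ln T)$ [16, Theorem 4.1]. That theorem uses the $r_i$-packing numbers of $\{\operatorname{gap}\le12r_i\}$, which lie between constant multiples of $N_i$ and $N_{(i-4)_+}$. It is stated for bounded rewards. We use it only to motivate the benchmark, and none of our proofs relies on it.

## 3 Algorithm Intuition

This section is informal. Suppose the reward has a sharp ridge rising to height $\delta$ above a plateau. An algorithm that knows the features rules out the plateau once. It tests $\delta^{-d-q}$ cubes, at regret $1/\delta$ each.

With hidden features, accuracy $\varepsilon\ll\delta$ requires about $\varepsilon^{-q}$ random arms. For each of them we must find the contexts where it meets the ridge. Searching all cells of side $\delta$ costs $\delta^{-d-1}$ per arm. The plateau is thus paid for again with every new arm.

**Arm Similarity Estimation.** At accuracy $\delta$ there are only about $\delta^{-q}$ different reward functions. After learning that many reference arms, we can instead ask which reference a new arm resembles. We play it only where the remaining candidates disagree, and rejecting one candidate costs $1/\delta$. The cost per arm falls to $\delta^{-\min(d,q)-1}$.

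Two further points matter. Comparisons proceed from coarse to fine, so that an arm is tested at accuracy $\delta$ only where its gap is $O(\delta)$. Also, these tests run with probability $\varepsilon/\delta$. A trial then has expected regret $O(\varepsilon)$ even in a region where the search never finishes.

## 4 Algorithm Statement

Let $\ell=\lceil C_0\ln T\rceil$ for a sufficiently large constant $C_0$. For each *level* $0\le i\le\lceil\log_2T\rceil$, let $A_i$ be the set of arms obtained in $\ell2^{q(i+1)}$ independent uniform draws.

A *task* is a triple $(i,j,a)$ with $a\in A_i$ and $j\in\{0,\dots,i-2\}\cup\{i\}$. Each task stores its own rewards in the cells of side $r_j$. A cell is *full* for the task once it holds $2\ell4^j$ rewards. A task with $j\le i-2$ also keeps its own candidate set $V$, initially $A_j$, and a score for each candidate, initially zero.

**Screening Rule.** On receiving context $x$, process the levels $i=0,1,\dots$ in order until some task *stops* the computation. At level $i$:

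1. Set $S_i=A_i$.
2. For $j=0,\dots,i-2$ and each $a$ still in $S_i$, apply the estimation rule to $(i,j,a)$. Remove $a$ from $S_i$ if the estimate is below $v_j-34r_j$.
3. For each remaining $a$, stop at $(i,i,a)$ if the cell of $x$ is not full for that task. Otherwise let $\hat f_i(a)$ be the mean of that cell.
4. Let $b_i$ maximize $\hat f_i$ over $S_i$, and set $v_i=\hat f_i(b_i)$.

The quantities $S_i,\hat f_i,b_i,v_i$ are recomputed in every trial. Cells at the last level never fill in step 3, so the computation ends. If some $S_i$ or $V$ is found empty, play an arbitrary arm.

**Estimation Rule.** If the cell of $x$ is full for $(i,j,a)$, return its mean. Otherwise replace $V$ permanently by $V\cap S_j$. Let $b^+$ and $b^-$ maximize and minimize $\hat f_j$ over $V$. If $\hat f_j(b^+)-\hat f_j(b^-)\le9r_j$, return the midpoint of these two values. If not, stop at $(i,j,a)$.

**Arm Selection Rule.** Suppose the computation stops at $(i,j,a)$. With probability $1-r_i/r_j$, play $b_{i-1}$ and discard the reward. Otherwise *explore*: play $a$ and store the reward $\pi$ in the task's cell containing $x$. After an exploration with $j\le i-2$, set

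$$
\begin{aligned}
\operatorname{score}(b^+)&\leftarrow\big(\operatorname{score}(b^+)+\hat f_j(b^+)-\pi-4r_j\big)_+,\\
\operatorname{score}(b^-)&\leftarrow\big(\operatorname{score}(b^-)+\pi-\hat f_j(b^-)-4r_j\big)_+,
\end{aligned}
$$

and delete from $V$ every candidate whose score is at least $\ell/r_j$.

## 5 Performance Guarantees

The cost of locating arms is measured by

$$H_p(N)=\min_{I\ge0}\Big\{T2^{-I}+2^{qI}\max_{i\le I}2^{(1-p)i}N_i\Big\}.$$

This quantity is nonincreasing in $p$. Write $d\vee q=\max(d,q)$ and $k_T=2^9\,T^{1/\min(q+1,\,d+2)}$.

**Theorem 5.1.** For every $k$ and every instance, the algorithm of Section 4 satisfies

$$\mathbb E R(T)\lesssim\big(Z(N)+H_{d\vee q}(N)\big)\ln^5T.$$

**Theorem 5.2.** Let $n$ be any profile and let $k\ge k_T$. For every algorithm there is an instance with $N_i\lesssim n_i$ for all $i$ on which

$$\mathbb ER(T)\gtrsim Z(n)/\ln T+H_{d\vee q}(n).$$

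The bound $\mathbb E R(T)\gtrsim H_{d\vee q}(n)$ holds for a single function $g$, which may be revealed to the algorithm.

The minimax regret for the profile $n$ is therefore $\tilde\Theta(Z(n)+H_{d\vee q}(n))$.

If the estimation rule uses only full cells, our proof gives $\tilde O(Z+H_q)$. The next theorem shows that improving on $H_q$ requires relating arms across contexts. A *rearrangement* of an instance is a family of $K$ functions, each 1-Lipschitz, whose values at every context $x$ are a permutation of $(f_a(x))_{a\in[K]}$.

**Theorem 5.3.** Let $d>q$, let $n$ be any profile, and let $k\ge k_T$. There is an instance with $N_i\lesssim n_i$ for all $i$ such that every algorithm has $\mathbb ER(T)\gtrsim H_q(n)$ on some rearrangement of it.

Counts of nearly optimal arms, such as the quantities $M_i$ of [18], are unchanged by rearrangement. A guarantee that holds for all Lipschitz arms and uses only such counts is therefore $\gtrsim H_q(n)$ on this instance.

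**Corollary 5.4.** For $k\ge k_T$ and $\gamma$ as in (1),

$$\frac{T^\gamma}{\ln T}\ \lesssim\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac{\mathbb ER(T)}{Z(N)}\ \lesssim\ T^\gamma\ln^5T.$$

The denominator is the zooming guarantee. The actual regret of zooming can be smaller on particular instances.

**One context dimension.** Let $d=q=1$. For the example $1-\frac14|x-\theta|$ from [18], we have $N_i\asymp2^i$. Theorem 5.1 gives $\tilde O(T^{2/3})$ for every $K$, compared with $\tilde O(\sqrt{KT})$ in [18].

Now clip this example from below and shift it:

$$g(x,\theta)=\tfrac12+\tfrac14\big(\delta-|x-\theta|\big)_+,\qquad\delta\asymp T^{-2/9}\text{ a power of two}.$$

Let $T$ be large and $K\ge T^{5/18}$. Lemma A.4 with $w=1$ shows that $Z\asymp T^{2/3}$ still holds. Yet Lemma A.6 with $\varepsilon=T^{-5/18}$ shows that every algorithm has regret $\Omega(T^{13/18})$ under a random labeling of the arms. By the proof of Corollary 5.4, our algorithm attains this up to logarithms.

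**Two context dimensions.** Let $d=2$ and $q=1$. Our algorithm now has regret $\tilde O(Z)$ on every instance. For the profile used in the proof of Corollary 5.4, this is $\tilde O(T^{3/4})$. The instance of Theorem 5.3 for that profile has rearrangements that force $\Omega(T^{25/32})$. Here learning similarities gives a polynomial gain of the kind sought in [18].

## A Proof Sketch

We state the lemmas here, prove them in Appendices B and C, and combine them in Appendix D.

**Upper bound.** The good event $\mathcal G$ consists of four conditions.

- **(G1)** For every level $i$, each dyadic cube of side $r_i$ that contains a feature contains the features of between $1$ and $6\cdot4^q\ell$ arms of $A_i$.
- **(G2)** In every full cell of a task $(i,j,a)$, the average noise is at most $r_j$ in absolute value.
- **(G3)** For every task with $j\le i-2$, every $b\in A_j$ and every interval of trials, $\sum_t(\zeta_t\eta_t-r_j\zeta_t^2)<\ell/r_j$. Here $\zeta_t=-1$ if trial $t$ explores this task with $b=b^+$, $\zeta_t=1$ if it does so with $b=b^-$, and $\zeta_t=0$ otherwise.
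- **(G4)** $|\eta_t|\le\ell$ for all $t$.

**Lemma A.1.** $\mathbb P(\mathcal G)\ge1-1/T$.

**Lemma A.2.** On $\mathcal G$, whenever the computation at context $x$ reaches task $(i,j,a)$, we have $\operatorname{gap}(x,a)\le180r_j$. Whenever it completes level $i$, we have $\operatorname{gap}(x,b_i)\le5r_i$.

Let $\bar N_j$ count the dyadic cubes of side $r_j$ that contain a point $(x,\theta_a)$ with gap at most $180r_j$. Let $h_j(B)$ count those lying above the cell $B$. Passing to ancestor cubes gives

$$\sum_Bh_j(B)=\bar N_j\le2^{8(d+q)}N_{(j-8)_+}. \tag{2}$$

**Lemma A.3.** Fix $i$ and $j$. On $\mathcal G$, the tasks $(i,j,a)$ with $a\in A_i$ together make

- (a) $O(\ell^24^j2^{q(i-j)}\bar N_j)$ explorations in total;
- (b) $O(\ell^34^j2^{qi}h)$ explorations in cells with $h_j(B)\le h$, for every $h>0$, provided $j\le i-2$.

**Lower bounds.** Let $\delta$ and $w$ be powers of two with $8\delta\le w\le1$. The *core intervals* are the intervals $(2mw,(2m+1)w]\subseteq(0,1]$ with $m$ an integer. A *core* is a product of $q$ core intervals.

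Let $\Pi(u)$ be the length of the part of $[0,u]$ outside the core intervals, and apply $\Pi$ to vectors coordinatewise. This map is 1-Lipschitz and constant on each core, and $\|\Pi\theta-\Pi z\|\ge\|\theta-z\|/2-w$. Define

$$\Psi_\beta(z,\theta)=\tfrac12+\tfrac14\big[(\beta-\|\theta-z\|)_+-\|\Pi\theta-\Pi z\|\big].$$

We call $(\beta-\|\theta-z\|)_+$ the *tent* and $z$ its *center*. Put $s=\min(d,q)$ and $\phi(x)=(x_1,\dots,x_s,0,\dots,0)\in[0,1]^q$, and let $\mathbf 1=(1,\dots,1)$.

We use three random constructions. Each partitions the contexts into $J$ *blocks* of equal volume.

**(A)** There is one block, $\beta(x)\equiv\delta$, and $g(x,\theta)=\Psi_\delta(\phi(x),\theta)$. The labels of the arms in each core are permuted uniformly at random.

**(B)** Here $d>q$ and $w\le1/2$. Blocks are obtained by cutting the last $d-q$ context coordinates into dyadic cubes of side $4\delta$. Let $\beta(x)$ be the minimum of $\delta$ and the distance from those coordinates to the boundary of their cube. Set

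$$g(x,\theta)=\max\{\Psi_{\beta(x)}(\phi(x),\theta),\ \Psi_{\delta/2}(\mathbf 1,\theta)\}.$$

The labels in each core are permuted uniformly, independently in every block.

**(C)** Here $w\le1/2$. Define blocks and $\beta$ as in (B), but cutting all $d$ coordinates. Split $(0,w]^q$ into $m=(w/2\delta)^q\ge4$ cubes of side $2\delta$. For each block $X$, independently choose $\xi_X$ uniformly among their centers. Define $g$ on $X$ as in (B), with $\xi_X$ in place of $\phi(x)$. The features are revealed.

**Lemma A.4.** In each construction $g$ defines an instance, and the relabeled families in (B) are rearrangements of it. If $k\ge32/\delta$, then

$$N_i\lesssim\begin{cases}2^{di}+w^q2^{(d+q)i},&r_i\ge\delta/8,\\ 2^{di},&r_i\le\delta/16.\end{cases}$$

In (A) and (B) we identify an arm with its feature, so $a_t$ is the arm behind the label that the algorithm chooses. For a block $X$ and distinct arms $a,b$ in one core, put

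$$\Delta_t=|f_a(x_t)-f_b(x_t)|\;\mathbb I\big(x_t\in X,\ a_t\in\{a,b\}\big).$$

Let $Y_{abX}=\sum_t\Delta_t$. Let $W_{abX}$ be the same sum over the trials in which $a_t$ is the worse of $a$ and $b$. Expectations below include the randomness of the construction.

**Lemma A.5.** In (A) and (B), every algorithm satisfies $\mathbb EW_{abX}\ge\frac18\,\mathbb E\min(Y_{abX},1/\delta)$.

**Lemma A.6.** In (A) and (B), if $1/k\le\varepsilon\le\delta/32$, every algorithm satisfies

$$\mathbb ER(T)\gtrsim\min\{T\varepsilon,\ Jw^q\varepsilon^{-q}\delta^{-s-1}\}.$$

**Lemma A.7.** In (C), if $k\ge32/\delta$, every algorithm satisfies $\mathbb ER(T)\gtrsim\min\{T\delta,\ w^q\delta^{-d-q-1}\}$.

## B Proof of Lemmas

*Proof of Lemma A.2.* By (G2) and the Lipschitz condition, the mean of a full cell of task $(i,j,a)$ is within $2r_j$ of $f_a(x)$ for every $x$ in that cell. For each task with $j\le i-2$, use (G1) to fix a *twin* $b\in A_j$ with $\|\theta_b-\theta_a\|\le r_j$.

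We prove four statements by induction over the operations of the algorithm, in the order they are executed.

1. The twin remains in $V$.
2. Every estimate returned for $(i,j,a)$ is within $8r_j$ of $f_a(x)$.
3. When level $i$ is completed, $S_i$ contains every arm of $A_i$ with gap at most $92r_i$. Moreover $|v_i-f^*(x)|\le3r_i$ and $\operatorname{gap}(x,b_i)\le5r_i$.
4. An arm reaching task $(i,j,a)$ has gap at most $90r_j$ if $j\le i-2$, and at most $180r_j$ if $j=i$.

By statements 2 and 3, $v_j$ minus the estimate is within $11r_j$ of the true gap. Screening at scale $j$ thus keeps all arms with gap at most $23r_j$, and keeps only arms with gap at most $45r_j$. Statement 4 follows, since $45r_{j-1}=90r_j$ and $45r_{i-2}=180r_i$. At the first task that an arm reaches in a level, it holds because gaps are at most one.

For statement 3, note that $92r_i\le23r_j$ for all $j\le i-2$. By (G1), $A_i$ contains an arm with gap at most $r_i$, and this arm survives. The bounds on $v_i$ and $b_i$ follow from the accuracy of full cells.

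For statement 1, the twin has gap at most $91r_j$ whenever the task is reached. It therefore lies in $S_j$ and survives the intersection. Also $|\hat f_j(b)-f_a(x)|\le3r_j$, so each increment to its score is at most $\zeta_t\eta_t-r_j\zeta_t^2$ before truncation at zero. A positive score is the sum of the increments since the score was last zero. By (G3) it stays below $\ell/r_j$.

Finally, a returned midpoint is within $4.5r_j$ of the twin's value $\hat f_j(b)$, and hence within $7.5r_j$ of $f_a(x)$. This gives statement 2. ∎

*Proof of Lemma A.3.* (a) By Lemma A.2, every explored point $(x,\theta_a)$ lies in one of the $\bar N_j$ cubes. By (G1), each such cube accounts for $O(\ell2^{q(i-j)})$ pairs of a cell and an arm of $A_i$. Each pair is explored at most $2\ell4^j$ times.

(b) Fix a task, and consider its first exploration in a cell with $h_j(B)\le h$. At that moment $V\subseteq S_j$, so Lemma A.2 and (G1) give $|V|\lesssim\ell h$. Follow the sum of the scores of these candidates, letting deleted candidates keep their last score.

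This exploration, and every later one for the task, raises the sum by at least

$$\hat f_j(b^+)-\hat f_j(b^-)-8r_j>r_j,$$

because the reward cancels between the two updates. By (G4) a single increment is at most $3+\ell$, so no score exceeds $5\ell/r_j$. The task therefore makes $O(\ell^2h4^j)$ explorations from this moment on. There are $O(\ell2^{qi})$ tasks. ∎

*Proof of Lemma A.4.* The function $\Psi$ takes values in $[0,1]$. It is $\frac14$-Lipschitz in $\beta$, and $\frac12$-Lipschitz in each of $z$ and $\theta$. This gives the Lipschitz condition within each block.

On a boundary between blocks we have $\beta=0$. There $g$ does not depend on $\xi_X$, because $\Pi\xi_X=0$. It is also constant on each core, because cores are at distance at least $w$ from $\mathbf 1$ when $w\le1/2$. All the reward functions, relabeled or not, are thus continuous across blocks, and so are 1-Lipschitz.

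Every center is within $1/k$ of a feature, so

$$f^*(x)\ge\tfrac12+\tfrac14\max\{\beta(x),\delta/2\}-\tfrac1{2k}. \tag{3}$$

Suppose $\operatorname{gap}(x,a)\le r$. Let $u$ be the distance from $\theta_a$ to the center of a term $\Psi$ that attains $g(x,\theta_a)$. Then (3) gives

$$\min(u,\delta/2)+(u/2-w)_+\le4r+2/k. \tag{4}$$

If $r=r_i\le\delta/16$, the right side is below $\delta/2$, so $u\le4r_i+2/k$. As $x$ ranges over a cell of side $r_i$, the centers stay in at most two sets of diameter at most $r_i$. The admissible features then occupy $O(1)$ cubes of side $r_i$. This follows by volume if $r_i\ge1/k$, and by counting grid points otherwise.

If $r_i\ge\delta/8$, then (4) gives $u\le2w+9r_i$. The centers stay in at most two sets of diameter at most $w+r_i$, so there are $O((1+w/r_i)^q)$ cubes above each cell. In both cases, sum over the $2^{di}$ cells. ∎

*Proof of Lemma A.5.* Condition on all the labelings, except for which of two labels belongs to $a$ and which to $b$ in block $X$. Two equally likely hypotheses remain. The value $\Delta_t$ is determined by the context and the chosen label, whichever hypothesis holds. Arms in one core differ only through their tents, so $\Delta_t\le\delta$.

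Let $\lambda_t$ be the posterior probability of the first hypothesis after trial $t$. This is a martingale with $\lambda_0=1/2$. Let $\mathcal F_t$ be the history up to and including the choice of label in trial $t$. The context and this choice carry no new information, so the posterior given $\mathcal F_t$ is $\lambda_{t-1}$.

Given $\mathcal F_t$, the two possible reward means differ by $\Delta_t$. Comparing both reward laws with the Gaussian centered at their midpoint bounds the mutual information between hypothesis and reward by $\Delta_t^2/8$. Pinsker's inequality then gives

$$\mathbb E[(\lambda_t-\lambda_{t-1})^2\mid\mathcal F_t]\le\Delta_t^2/16.$$

Let $\tau$ be the first trial at which the running sum of the $\Delta_t$ reaches $1/\delta$, or $T$ if there is none. Put $Y=\sum_{t\le\tau}\Delta_t$. Then

$$\min(Y_{abX},1/\delta)\le Y\le2/\delta,\qquad\mathbb E(\lambda_\tau-\tfrac12)^2\le\delta\,\mathbb EY/16.$$

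When $\Delta_t>0$, the conditional probability of playing the worse arm is at least

$$\min(\lambda_{t-1},1-\lambda_{t-1})\ge\tfrac14-(\lambda_{t-1}-\tfrac12)^2.$$

On the event $\{t\le\tau\}\in\mathcal F_t$, Jensen's inequality gives $(\lambda_{t-1}-\frac12)^2\le\mathbb E[(\lambda_\tau-\frac12)^2\mid\mathcal F_t]$. Hence

$$\mathbb EW_{abX}\ge\tfrac14\mathbb EY-\mathbb E\big[Y(\lambda_\tau-\tfrac12)^2\big]\ge\tfrac14\mathbb EY-\tfrac2\delta\cdot\tfrac{\delta}{16}\mathbb EY=\tfrac18\mathbb EY.\qquad∎$$

*Proof of Lemma A.6.* We sum Lemma A.5 over a family of pairs. Call an arm *useful* if it lies in a core and its last $q-s$ coordinates are at most $6\varepsilon$. A *partner* of a useful arm $b$ is an arm in the same core whose last coordinate differs from that of $b$ by at least $2\delta$. Since $w\ge8\delta$ and $k\delta\ge32$, every useful arm has $\gtrsim Kw^q$ partners. Sums over $(a,b,X)$ below range over useful arms $b$, their partners $a$, and all blocks $X$.

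*Step 1: regret is charged to few pairs.* If one arm of a pair is strictly better at $x$, its feature is within $\delta$ of $\phi(x)$. That arm is also useful. Indeed, if $s=q$ then all core arms are useful. If $s<q$, a partner has last coordinate at least $2\delta$, and so is never the better arm.

At any context there are thus at most $(2k\delta+1)^s(6k\varepsilon)^{q-s}$ possible better arms. Each appears together with $a_t$ in at most two terms of the sum, and each such term gains at most $\operatorname{gap}(x_t,a_t)$. Therefore

$$\sum_{a,b,X}W_{abX}\lesssim K\delta^s\varepsilon^{q-s}R(T). \tag{5}$$

*Step 2: low regret requires useful arms.* Let $D$ be the set of contexts with $\beta(x)=\delta$ whose first $s$ coordinates lie in the middle halves of core intervals. Its volume is at least $4^{-d}$. Call a trial *successful* if $x_t\in D$ and $\operatorname{gap}(x_t,a_t)\le\varepsilon$. We may assume $\mathbb ER(T)\le4^{-d}T\varepsilon/2$. The expected number of successful trials is then at least $4^{-d}T/2$.

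In a successful trial, (3) gives $f_{a_t}(x_t)>\frac12+\frac\delta8$, which exceeds every value of $\Psi_{\delta/2}$. So (4) applies with center $\phi(x_t)$, and gives $\|\theta_{a_t}-\phi(x_t)\|\le6\varepsilon$. It follows that $a_t$ is useful. Each of its partners is at distance at least $\delta$ from $\phi(x_t)$, and has expected reward at most $\frac12$. If $m_{bX}$ counts the successful trials with $a_t=b$ and $x_t\in X$, then

$$Y_{abX}\ge\delta\,m_{bX}/8. \tag{6}$$

*Step 3: successes are spread over many arms.* Let $\nu_t$ count the trials $t'$ for which $x_{t'}$ is in the block of $x_t$ and $\|\phi(x_{t'})-\phi(x_t)\|\le12\varepsilon$. A successful trial $t$ in block $X$ has $m_{a_tX}\le\nu_t$.

Blocks depend only on coordinates that $\phi$ ignores, so $\mathbb E\nu_t\le1+T(24\varepsilon)^s/J$. Let $\bar\nu$ be $4^{d+1}$ times this bound. By Markov's inequality, the expected number of successful trials with $\nu_t\le\bar\nu$ is at least $4^{-d-1}T$. Each contributes at least $\min(1,\delta^{-2}/\bar\nu)$ to $\sum_{b,X}\min(m_{bX},\delta^{-2})$. Thus

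$$\mathbb E\sum_{b,X}\min(m_{bX},\delta^{-2})\gtrsim\min\{T,\ J\varepsilon^{-s}\delta^{-2}\}. \tag{7}$$

Combining (5), Lemma A.5, (6), (7) and the number of partners gives

$$\mathbb ER(T)\gtrsim\frac{w^q\,\delta}{\delta^s\varepsilon^{q-s}}\min\{T,\ J\varepsilon^{-s}\delta^{-2}\}.$$

The prefactor is at least $\delta\ge\varepsilon$, which proves the lemma. ∎

*Proof of Lemma A.7.* Consider only the first $T'=\min(T,Jm\delta^{-2})$ trials. Fix a block $X$ and the centers in the other blocks. Let $P_\xi$ be the law of these trials when $\xi_X=\xi$, and let $P_0$ be their law when the tent centered at $\xi_X$ is deleted in $X$.

The $m$ possible tents have disjoint interiors, and each changes the mean by at most $\delta/4$. Hence

$$\frac1m\sum_\xi\mathrm{KL}(P_0,P_\xi)\le\frac{T'\delta^2}{32Jm}\le\frac1{32}.$$

Fix a trial and a context $x\in X$ with $\beta(x)=\delta$. By Pinsker's inequality, the chosen feature lies in the cube centered at $\xi_X$ with probability at most $1/m+1/8<1/2$, on average over $\xi_X$. Otherwise the expected reward is at most $\frac12+\frac\delta8$, so by (3) the gap is at least $\delta/16$.

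Contexts with $\beta(x)=\delta$ have volume $2^{-d}$, so $\mathbb ER(T)\gtrsim T'\delta$. Finally $Jm\asymp w^q\delta^{-d-q}$. ∎

## C Bounding Probability of Bad Events

*Proof of Lemma A.1.* A dyadic interval of length $r$ contains $\lfloor kr\rfloor$ or $\lceil kr\rceil$ grid values. A cube of side $r_i$ that contains a feature therefore contains at least a fraction $(r_i/2)^q$ of them. It is missed by $A_i$ with probability at most $e^{-\ell}$.

If $kr_i<1$, the cube contains only one feature. Otherwise it contains at most a fraction $(2r_i)^q$ of them, and so receives at most $4^q\ell$ draws in expectation. By the Chernoff bound, it receives more than $6\cdot4^q\ell$ draws with probability at most $e^{-\ell}$.

Now condition on the sets $A_i$. If each $c_t$ is bounded and is determined before the reward of trial $t$, then $\exp\sum_t(c_t\eta_t-c_t^2/2)$ has mean one. We apply Markov's inequality to this variable twice.

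- For (G2), take $c_t=\pm r_j$ on the explorations of the given task and cell, and zero elsewhere. The failure probability is at most $2e^{-\ell}$.
- For (G3), take $c_t=2r_j\zeta_t$ on the given interval, and zero elsewhere. The failure probability is at most $e^{-2\ell}$.

Each condition in (G4) fails with probability at most $2e^{-\ell^2/2}$. There are $\ell^2T^{O(1)}$ conditions in all, so a union bound proves the lemma when $C_0$ is large enough. ∎

## D Final Regret Calculation

*Proof of Theorem 5.1.* Let $Q_{ij}$ be the number of trials that stop at a task $(i,j,\cdot)$, and let $E_{ij}$ be the number of these that explore. The selection rule gives

$$r_j\,\mathbb EE_{ij}=r_i\,\mathbb EQ_{ij}. \tag{8}$$

The same identity holds when both counts are restricted to a fixed set of contexts.

On $\mathcal G$, Lemma A.2 bounds the regret of an exploration by $180r_j$, and that of any other trial by $10r_i$. By Lemma A.1 and (8),

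$$\mathbb ER(T)\le1+190\sum_{i,j}r_i\,\mathbb EQ_{ij}. \tag{9}$$

Put $p=d\vee q$ and $U=Z(N)+H_p(N)$. Let $I$ be the smaller of the two minimizers defining $Z(N)$ and $H_p(N)$. Using (2), for every $j\le I$,

$$T2^{-I}\le U,\qquad2^j\bar N_j\lesssim U,\qquad2^{qI}2^{(1-p)j}\bar N_j\lesssim U. \tag{10}$$

The levels $i>I$ contribute $O(T2^{-I})$ to (9) in total. We show that each of the $O(\ln^2T)$ other terms is $O(\ell^3U)$. The complement of $\mathcal G$ adds at most one to each expected count, which is negligible.

If $j=i$ or $d\le q$, then (8), Lemma A.3(a) and (10) give

$$r_i\,\mathbb EQ_{ij}\lesssim\ell^22^j2^{q(i-j)}\bar N_j\lesssim\ell^2U.$$

Now let $j\le i-2$ and $d>q$. Set $h=2^{I-i}2^{-dj}\bar N_j$. By (2), the cells with $h_j(B)>h$ have total volume at most $2^{i-I}$. They contribute at most $r_iT2^{i-I}\le U$ to $r_i\,\mathbb EQ_{ij}$.

By (8) and Lemma A.3(b), the other cells contribute at most a constant times

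$$\ell^32^j2^{qi}h=\ell^3\,2^{I+(q-1)i}\,2^{(1-d)j}\bar N_j\le\ell^3\,2^{qI}\,2^{(1-d)j}\bar N_j\lesssim\ell^3U.\qquad∎$$

*Proof of Theorems 5.2 and 5.3.* We first fit the constructions to the profile. Given $j\ge7$, set $\delta=2^{3-j}$. Since $2^{dj}\le n_j\le2^{(d+q)j}$, there is a power of two $w\in[8\delta,1/2]$ with

$$w^q\asymp n_j2^{-(d+q)j}.$$

For $i\le j$, the profile conditions give $n_i\ge n_j2^{-(d+q)(j-i)}\asymp w^q2^{(d+q)i}$. They also give $n_i\ge2^{di}$ for every $i$. By Lemma A.4, all three constructions have $N_i\lesssim n_i$ for every $i$, provided $k\ge32/\delta$.

*The term $H_p$.* For Theorem 5.2, use (A) and $p=d\vee q$. For Theorem 5.3, use (B), which has $J=(4\delta)^{q-d}$, and $p=q$. In both cases

$$Jw^q\delta^{-s-1}\asymp2^{(1-p)j}n_j.$$

Let $I\ge0$ be the largest integer with $2^{qI}\max_{i\le I}2^{(1-p)i}n_i\le T2^{-I}$. Then $H_p(n)\le2T2^{-I}$ and $2^{(q+1)I}\le T$. By maximality, some $j\le I+1$ satisfies

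$$2^{qI}2^{(1-p)j}n_j\gtrsim T2^{-I}.$$

If $j<7$, replace it by $7$, which changes only the constant. In either case $\delta\ge2^{-I-4}$. The choice $\varepsilon=2^{-I-9}$ satisfies $1/k\le\varepsilon\le\delta/32$, because $k\ge k_T$. Lemma A.6 gives $\mathbb ER(T)\gtrsim T2^{-I}\gtrsim H_p(n)$.

*The term $Z$.* Let $I\ge0$ be the largest integer with $\max_{i\le I}2^in_i\le T2^{-I}$. Then $Z(n)\le(I+2)T2^{-I}$ and $2^{(d+2)I}\le T$. As before, there is $j$ with $7\le j\le I+7$ and $2^jn_j\gtrsim T2^{-I}$, and we have $k\ge32/\delta$. Lemma A.7 gives

$$\mathbb ER(T)\gtrsim\min\{T2^{-j},\,2^jn_j\}\gtrsim T2^{-I}\gtrsim Z(n)/\ln T.$$

Each of these bounds holds on average over a construction, and hence for one of its outcomes. For Theorem 5.2, take whichever of (A) and (C) gives the larger bound. ∎

*Proof of Corollary 5.4.* For $p\in\{q,\,d\vee q\}$, put $\alpha=1-p/(d+q+1)$ and

$$\gamma_p=\frac q{q+1}-\frac{d+1}{d+2}\Big(1-\frac\alpha{q+1}\Big)=\frac{q^2-(d+1)(p-q)}{(q+1)(d+2)(d+q+1)}.$$

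Thus $\gamma=(\gamma_{d\vee q})_+$.

For the upper bound, let $I_Z$ be the minimizer defining $Z=Z(N)$. For $i\le I_Z$,

$$2^iN_i\le\min\{Z,\,2^{(d+q+1)i}\}\le Z^\alpha2^{pi}.$$

In the definition of $H_p$, take the largest $I\le I_Z$ with $2^{(q+1)I}\le2T/Z^\alpha$. Such an $I\ge0$ exists because $Z\le T+1$. This gives

$$H_p(N)\lesssim Z+T^{q/(q+1)}Z^{\alpha/(q+1)}.$$

Since $N_i\ge2^{di}$, we have $Z\ge T^{(d+1)/(d+2)}$. Hence $H_p(N)/Z\lesssim1+T^{\gamma_p}$, and Theorem 5.1 gives the upper bound for every $k$.

For the lower bound, let $j$ be the largest integer with $2^{(d+q+1)j}\le T^{(d+1)/(d+2)}$. Take the profile

$$n_i=\begin{cases}2^{(d+q)i},&i\le j,\\ 2^{di},&i>j.\end{cases}$$

Then $Z(n)\asymp T^{(d+1)/(d+2)}$. Treating $I<j$ and $I\ge j$ separately in the definition of $H_p$ gives

$$H_p(n)\ge\min\big\{T2^{-j},\ T^{q/(q+1)}2^{(d+q+1-p)j/(q+1)}\big\}.$$

The second term is the smaller one, because $p\ge q$ and $2^{(d+q+2)j}\le T$. Therefore $H_p(n)\gtrsim T^{\gamma_p}Z(n)$.

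Every instance with $N_i\lesssim n_i$ has $Z(N)\lesssim Z(n)$. Theorem 5.2 now shows that the ratio is at least a constant times $T^{\gamma_{d\vee q}}+1/\ln T$. ∎
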